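# Chromatic number and greedy colouring of recursive Markov random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $p\in(0,1)$, the greedy algorithm colours the Erdős–Rényi–Gilbert graph $G_{n,p}$ with about twice the optimal number of colours. We ask what becomes of this factor in the recursive Markov random graph $G^r_{n,p}$ of Gupte and Zhu, when vertices are coloured in their order of arrival. For fixed $p,r\in(0,1)$, we prove that w.h.p. the chromatic number is $\operatorname{Li}\big(\frac{\log n}{1-r}\big)+O(\log\log n)$, where $\operatorname{Li}$ is the logarithmic integral, and that the greedy algorithm exceeds it by only $\Theta(\log\log n)$ colours. The lower bound comes from showing that every colouring obeys the constraints of an on-line colouring with a short look-ahead, followed by a majorisation argument. We also find where a multiplicative gap opens as $r$ approaches 1. If $p$ is fixed and $1-r=(\log n)^{-a}$ for a constant $a>0$, the ratio of the greedy value to the optimum converges in probability to $\max\{1,2a/(a+1)\}$.

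**Keywords.** Chromatic number, Greedy algorithm, Inhomogeneous random graphs, Majorisation, Phase transition

**MSC.** 05C80, 05C15, 60J10, 68W40

## 1 Introduction

The chromatic number $\chi(G)$ is the least number of independent sets that cover a graph $G$. The simplest heuristic for it is the greedy algorithm, which scans the vertices in order and gives each one the smallest colour not used on an earlier neighbour. We write $\chi_{\rm gr}(G)$ for the number of colours it uses. For fixed $p\in(0,1)$, the results of Grimmett and McDiarmid [4] and Bollobás [3] show that $\chi_{\rm gr}(G_{n,p})/\chi(G_{n,p})$ tends to 2 in probability. For sparse graphs, Łuczak [8] found the leading term of the chromatic number, and Achlioptas and Naor [1] confined it to two values when the average degree is constant.

Less is known for inhomogeneous graphs. Leading terms have been found for block models [6, 10]. Steiner [14], building on [7], bounded from below the fractional chromatic number of multipartite random graphs whose edge probabilities resemble those in this paper. Closest in spirit is the work of Allen, Dhawan and Noel [2]. They showed that the factor two disappears, to leading order, for *fractional* colouring of a graph derived from uniform attachment.

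We study the following model, introduced by Gupte and Zhu [5].

**Definition 1.1.** Let $p\in(0,1)$ and $r\in(0,1]$. Put $p_1=p$ and $p_{j+1}=p_j(1-(1-r)p_j)$. The *recursive Markov random graph* $G^r_{n,p}$ has vertex set $[n]=\{1,\dots,n\}$, and $j<v$ are adjacent when $X^v_j=1$. The rows $X^v=(X^v_1,\dots,X^v_{v-1})$ are independent $\{0,1\}$-valued Markov chains, with $\mathbb P\{X^v_1=1\}=p$ and
$$\mathbb P\{X^v_j=1\mid X^v_{j-1}=0\}=p_{j-1},\qquad \mathbb P\{X^v_j=1\mid X^v_{j-1}=1\}=rp_{j-1}.$$

Thus $\mathbb P\{X^v_j=1\}=p_j$, and $r=1$ gives $G_{n,p}$. Gupte and Zhu studied the degrees and independent sets of this graph, and observed a phase transition at $r=1$. Their lower bound on the chromatic number tends to 1, and we know of no other result on colouring the model.

We ask how many colours the greedy algorithm wastes on $G^r_{n,p}$ in the order $1,\dots,n$, and how close $r$ must be to 1 before it wastes a constant fraction of them. For fixed $r$ the waste is far smaller than the leading term, so the answer requires a very precise estimate of $\chi$.

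**Outline.** Section 2 states the results. Section 3 compares the rows with independent sequences, and Section 4 states three general lemmas, which are proved in Section 9. Section 5 bounds the weight of an independent set, and Section 6 analyses the greedy algorithm. Upper and lower bounds on $\chi$ follow in Sections 7 and 8.

**Notation.** Logarithms are natural unless a base is shown, and $\operatorname{Li}(x)=\int_2^x dz/\log z$. An event holds with high probability (w.h.p.) if its probability tends to 1. We write $G=G^r_{n,p}$, and $G_t$ for the subgraph induced by $[t]$, which is distributed as $G^r_{t,p}$. For $r<1$ set
$$\gamma=1-r,\qquad \tau=1/\gamma,\qquad W=\tau\log n .$$

## 2 Summary of Results

Our main result determines the chromatic number up to an error that is logarithmic in its value.

**Theorem 2.1.** *For fixed $p,r\in(0,1)$, w.h.p.*
$$\operatorname{Li}(W)-O(\log\log n)\le\chi(G^r_{n,p})\le \operatorname{Li}(W)+o(\log\log n).$$

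The greedy algorithm comes very close to this value.

**Theorem 2.2.** *For fixed $p,r\in(0,1)$, w.h.p.*
$$\chi_{\rm gr}(G^r_{n,p})=\operatorname{Li}(W)+(1+o(1))\log_2\log n
\quad\text{and}\quad
\chi_{\rm gr}(G^r_{n,p})-\chi(G^r_{n,p})=\Theta(\log\log n).$$

The third theorem lets $r$ depend on $n$.

**Theorem 2.3.** *Fix $p\in(0,1)$ and $A>0$, and let $r=r(n)\in(0,1)$ satisfy $1-r\ge(\log n)^{-A}$. Then w.h.p.*
$$\chi_{\rm gr}(G^r_{n,p})=(1+o(1))\frac{W}{\log W},\qquad \chi(G^r_{n,p})=(1+o(1))\frac{W}{\log(W+\tau^2)}.$$

### 2.1 Some Consequences

Substituting $\tau=(\log n)^a$ in Theorem 2.3 shows that the multiplicative gap opens at $1-r=1/\log n$.

**Corollary 2.4.** *Fix $p\in(0,1)$ and $a>0$, and let $1-r=(\log n)^{-a}$. Then $\chi_{\rm gr}(G)/\chi(G)$ converges in probability to $1$ if $a\le1$, and to $2a/(a+1)$ if $a\ge1$.*

Every ratio in $[1,2)$ therefore occurs. For fixed $r$, integration by parts in Theorem 2.1 gives a complete asymptotic expansion.

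**Corollary 2.5.** *For fixed $p,r\in(0,1)$ and fixed $k\ge1$, w.h.p.*
$$\chi(G)=\sum_{i=1}^k\frac{(i-1)!\,W}{\log^iW}+O\Big(\frac W{\log^{k+1}W}\Big).$$

### 2.2 Discussion

Give vertex $j$ the weight $\tau/j$, so that the total weight is about $W$. Removing one greedy colour class changes the uncoloured weight from $x$ to about
$$\phi(x)=x-\log(1+x).$$
Counting the iterations of $\phi$ produces the logarithmic integral. The same recurrence governs greedy colouring of $G_{n,c/n}$, for which Pittel and Weishaar [11] found the value $\log_2\log n$. Stopping the greedy algorithm early and treating the sparse remainder separately is also a classical device; see Shamir and Upfal [13].

The main difficulty is the lower bound. Dividing the total weight by the largest weight of an independent set, as Steiner [14] does with analogous weights, suffices for Theorem 2.3. For fixed $r$, however, this ratio falls short of $\operatorname{Li}(W)$ by order $W/\log^2W$, so we have to treat all colours together.

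The number of vertices grows exponentially with their accumulated weight. As a result, there are too few colourings of the early vertices for any of them to be adapted to the rows of much later vertices. Every colouring therefore behaves like an on-line colouring with a short look-ahead. Majorisation then shows that the unbalanced classes produced by the greedy algorithm are essentially the best possible.

Two questions remain open.

**Question 2.6.** For fixed $p,r\in(0,1)$, does a polynomial-time algorithm colour $G$ with $\chi(G)+O(1)$ colours w.h.p.?

**Question 2.7.** At which term of Corollary 2.5, if any, does the fractional chromatic number differ from $\chi(G)$?

## 3 Preliminaries on $G^r_{n,p}$

From now on we assume the hypotheses of Theorem 2.3, which include the case of fixed $r$, and we take $n$ large. Then $\tau\le W$, $\log n\le W$ and $\log W=\Theta(\log\log n)$. Implicit constants may depend on $p$ and $A$, and on $r$ when it is declared fixed. Put
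$$w_j=\tau/j,\qquad w(S)=\sum_{j\in S}w_j,\qquad t_0=\lceil W^{100}\rceil,\qquad U=(t_0,n],$$
where intervals of vertices consist of integers. Note that $w(U)=W-O(\tau\log W)$ and $w(U)\le W$.

**Lemma 3.1.** *We have $0\le w_j-p_j=O(\tau(\tau+\log j)/j^2)$.*

*Proof.* The recurrence gives
$$\frac1{p_{j+1}}=\frac1{p_j}+\gamma+\frac{\gamma^2p_j}{1-\gamma p_j}.$$
Hence $1/p_j\ge\gamma j$. The last term is therefore at most $\gamma/((1-p)j)$, and so $1/p_j=\gamma j+O(1+\gamma\log j)$. Now use $w_j-p_j=w_jp_j(1/p_j-\gamma j)$. ∎

**Lemma 3.2.**

1. *For an integer $t\ge\tau$, the subgraph induced by a given set of $N$ vertices larger than $t$ is stochastically dominated by $G_{N,\tau/t}$.*
2. *For a given $J\subseteq[v-1]$, the probability that $v$ has at least $\ell$ neighbours in $J$ is at most $(2w(J))^\ell/\ell!$.*
3. *If $t\to\infty$, then w.h.p. $\chi_{\rm gr}(G_t)\le\lceil20\tau\log t\rceil$.*

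*Proof.* For $j\geq2$, given the earlier entries of its row, $X^v_j=1$ with probability at most $p_{j-1}\le\tau/(j-1)\le2w_j$. Also $p\le2w_1$. This proves the first two claims.

For the third, take $\ell=\lceil20\tau\log t\rceil$. Since $w([t])\le\tau(1+\log t)$, a given vertex of $G_t$ has at least $\ell$ earlier neighbours with probability at most $e^{-\ell}\le t^{-20}$. A union bound finishes the proof. ∎

The next lemma removes the Markov dependence beyond an initial segment.

**Lemma 3.3.** *Let $t_0\le t<v$. The row $X^v$ can be coupled with a row $\tilde X^v$ such that:*

- *the first $t$ entries of the two rows agree;*
- *the entries $\tilde X^v_j$ with $j>t$ are independent of one another and of the first $t$ entries, and $\mathbb P\{\tilde X^v_j=0\}=e^{-w_j}$;*
- $\mathbb P\{X^v\ne\tilde X^v\}=O(W^2/t)$.

*Proof.* Generate the $j$th entries of both rows from the same uniform random variable, using independent variables for different $j$. For $j>t$ the entries differ with probability at most
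$$|p_{j-1}-(1-e^{-w_j})|+p_{j-1}^2=O(W^2/j^2),$$
by Lemma 3.1. Sum over $j>t$. ∎

## 4 Technical Lemmas

### 4.1 Counting Steps in a Recurrence

**Lemma 4.1.** *Fix $\beta\in\{1,2\}$ and $C>0$. Suppose that $z_0>\dots>z_m\ge2$ and*
$$\log z_i\le z_i-z_{i+1}\le\log z_i+C\,\frac{\log^\beta z_i}{z_i}\qquad(0\le i<m).$$
*Then*
$$m=\operatorname{Li}(z_0)-\operatorname{Li}(z_m)+O\Big(\int_2^{z_0}\frac{\log^{\beta-2}z}{z}\,dz\Big).$$

For large $z_0$, the error is $O(\log\log z_0)$ when $\beta=1$ and $O(\log z_0)$ when $\beta=2$.

### 4.2 Colouring Sparse Binomial Graphs

The next two facts follow from standard arguments of Shamir and Spencer [12] and Łuczak [8, 9].

**Lemma 4.2.** *Let $3\le d\le N$. With probability $1-O(d^2/N)$, every set of at most $N/d^3$ vertices of $G_{N,d/N}$ induces a 4-colourable graph.*

**Lemma 4.3.** *Fix $\delta>0$. If $d$ is large enough and $N\ge d^9$, then with probability $1-O(d^2/N)$ we have $\chi(G_{N,d/N})\le(1+\delta)d/(2\log d)$.*

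## 5 Weights of Independent Sets

**Proposition 5.1.** *W.h.p. every independent set $I\subseteq U$ satisfies*
$$w(I)\le\log(W+\tau^2\log W)+O(1)\le3\log W.$$

*Proof.* Vertex weights in $U$ are $o(1)$. A set of weight above $10\log W$ therefore has a subset of weight between $9\log W$ and $10\log W$. So it suffices to treat sets of weight at most $10\log W$. For such a set $\{u_1<u_2<\cdots\}$, put
$$H_k=\sum_{i\le k}w_{u_i},\qquad \bar H_k=\frac1k\sum_{i\le k}H_i.$$

By Lemma 3.3, $u_i$ has no neighbour among $u_1,\dots,u_{i-1}$ with probability at most $e^{-H_{i-1}}+O(W^{-98})\le3e^{-H_i}$. Since rows are independent, $\{u_1,\dots,u_k\}$ is an independent set with probability at most $(3e^{-\bar H_k})^k$.

At most $(eu/k)^k$ sets of size $k$ have largest element $u$. Let $C=3e^3$. The expected number of independent sets of some size $k\ge\log n$ with $e^{\bar H_k}>Cu_k/k$ is then at most $n\sum_{k\ge\log n}e^{-2k}=o(1)$. Hence w.h.p. every independent set under consideration satisfies
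$$H_k-H_{k-1}=\frac{\tau}{u_k}\le\frac{C\tau e^{-\bar H_k}}k\qquad(k\ge\log n).\tag{1}$$

The increments of $H_k$ decrease, so $\bar H_k\ge H_k/2$. Put $M=2\log(C\tau)$ and $\lambda=\log(10\log W)$. If $H_k\ge M$, then $k\ge\log n$ because $H_k\le k\tau/t_0$, and (1) gives $H_k-H_{k-1}\le1/k$.

Now suppose that $H_k\ge M+\lambda$. By downward induction, $H_i\ge H_k-\log(k/i)$ whenever $ke^{-\lambda}\le i\le k$. For smaller $i$ we have $H_k-H_i\le e^\lambda$. Therefore
$$H_k-\bar H_k\le\frac1k\sum_{i\le k}\log\frac ki+1\le2.$$
A second use of (1) gives $e^{H_k}-e^{H_{k-1}}\le Ce^2\tau/k$. Summing over all such $k$,
$$e^{w(I)}\le e^{M+\lambda}+Ce^2\tau(1+\log n)=O(\tau^2\log W+W).\qquad∎$$

Dividing $w(U)$ by this bound shows that w.h.p.
$$\chi(G)\ge(1-o(1))\,W/\log(W+\tau^2).\tag{2}$$

## 6 Greedy Algorithm

Let $I_k$ be the $k$th greedy colour class, and put
$$S_k=\bigcup_{i\ge k}I_i,\qquad x_k=w(S_k),\qquad \kappa(t)=\chi_{\rm gr}(G_t).$$
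If $k>\kappa(t)$, then $S_k\subseteq(t,n]$. By Lemma 3.2, w.h.p. $S_k$ is empty for all $k>W^2$, so our union bounds need only cover $k\le W^2$. Below, $t$ and $\xi$ are deterministic functions of $n$.

### 6.1 The Uncoloured Weight

**Lemma 6.1.** *Let $t_0\le t\le n$. W.h.p. $|x_{k+1}-\phi(x_k)|\le t^{-1/4}$ for every $k>\kappa(t)$.*

*Proof.* Fix $k$, condition on a graph $G_t$ with $\kappa(t)<k$, and reveal the remaining rows in order. Define
$$y_v=\exp w(I_k\cap[v]),\qquad Z_v=y_v-1-w(S_k\cap[v]).$$
Then $Z_t=0$. Stop the process if $|Z_v|$ exceeds 1. Until then $y_v\le W+2$.

Let $B$ be the event that $v$ has an earlier neighbour in each of $I_1,\dots,I_{k-1}$. Let $F$ be the event that it has no earlier neighbour in $I_k$. Then
$$Z_v-Z_{v-1}=\mathbf 1_B\big(\mathbf 1_F\,y_{v-1}(e^{w_v}-1)-w_v\big)=O(Ww_v).$$

Condition on $G_{v-1}$. If $X^v$ is replaced by the row $\tilde X^v$ of Lemma 3.3, then $B$ and $F$ are independent and $\mathbb P\{F\}=1/y_{v-1}$. The mean increment is then $O(w_v^2)$. Returning to the true row changes this mean by $O(W^3w_v/t)$.

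The total drift of the stopped process and the sum of its conditional variances are therefore both $O(W^4/t)$. Apply Chebyshev's inequality to its martingale part. The final value exceeds $t^{-1/4}$ in absolute value with probability $O(W^4t^{-1/2})=O(W^{-46})$.

Outside this event the process never stops, and
$$|w(I_k)-\log(1+x_k)|\le|Z_n|\le t^{-1/4}.$$
Since $x_{k+1}=x_k-w(I_k)$, a union bound over $k$ completes the proof. ∎

**Lemma 6.2.** *Let $0<\xi\le1/4$. W.h.p. every $k$ with $x_k\le\xi$ satisfies $\chi_{\rm gr}(G)\le k+4\log n/\log(1/\xi)$.*

*Proof.* Let $\ell=\lceil4\log n/\log(1/\xi)\rceil$. The set $S_k\cap[v-1]$ is determined by $G_{v-1}$. If its weight is at most $\xi$, then by Lemma 3.2 the vertex $v$ has at least $\ell$ neighbours in it with probability at most $(2\xi)^\ell\le n^{-2}$. W.h.p. this happens for no pair $(v,k)$. A vertex of colour at least $k+\ell$ would have $\ell$ such neighbours. ∎

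Let $K$ be the least $k$ with $x_k<4$.

**Lemma 6.3.**

1. *W.h.p. $K=\operatorname{Li}(W)+O(\tau+\kappa(t_0)+\log\log W)=(1+o(1))W/\log W$.*
2. *Let $t_0\le t\le n$ be such that $\kappa(t)<K$ w.h.p., and let $t^{-1/12}\le\xi\le1/W$. Then w.h.p. the least $k$ with $x_k\le\xi$ equals $K+\log_2\log(1/\xi)+O(1)$.*

*Proof.* Put $k_0=\kappa(t_0)+1$, which is $O(\tau\log W)$ by Lemma 3.2. By Proposition 5.1, each colour class meets $U$ in weight at most $3\log W$. Hence
$$W-O\big((\tau+k_0)\log W\big)\le x_{k_0}\le W.$$
In particular $x_{k_0}\sim W$ and $\operatorname{Li}(x_{k_0})=\operatorname{Li}(W)-O(\tau+k_0)$.

Lemma 6.1 with $t=t_0$ gives $2\le x_K<4$, together with
$$\log x_k\le x_k-x_{k+1}\le\log x_k+2/x_k\qquad(k_0\le k<K).$$
The first claim follows from Lemma 4.1 with $\beta=1$.

For the second claim, note that $x^2/10\le\phi(x)\le x^2/2$ on $[0,4]$. While $k\ge K$ and $x_k>\xi$, the error in Lemma 6.1 is at most $\xi^3\le x_k^2/W$. Consequently $x_k^2/20\le x_{k+1}\le x_k^2$.

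Each step from a value in $[1/2,4]$ decreases $x_k$ by at least $1/3$, so the sequence enters $[1/80,1/2]$ within $O(1)$ steps. After $j$ further steps it lies between $1600^{-2^j}$ and $2^{-2^j}$, up to and including the step at which it reaches $[0,\xi]$. ∎

### 6.2 The Number of Colours

**Proposition 6.4.** *W.h.p. $\chi_{\rm gr}(G)=(1+o(1))W/\log W$.*

*Proof.* Clearly $\chi_{\rm gr}(G)\ge K-1$. For the upper bound, take $t=\lceil n^{1/\log^2W}\rceil$ and $\xi=t^{-1/12}$. By Lemma 3.2, w.h.p. $\kappa(t)=O(W/\log^2W)<K$. Lemmas 6.2 and 6.3 now give $\chi_{\rm gr}(G)\le K+O(\log^2W)$. ∎

**Proposition 6.5.** *If $r$ is fixed, then w.h.p.*
$$K=\operatorname{Li}(W)+o(\log W)\qquad\text{and}\qquad\chi_{\rm gr}(G)=K+\log_2\log n+O(1).$$

*Proof.* Applying Proposition 6.4 to $G_t$ shows that w.h.p. $\kappa(t)\sim\tau\log t/\log\log t$ whenever $t\to\infty$. Thus $\kappa(t_0)=o(\log W)$, and Lemma 6.3 gives the first claim. Also $\kappa(\lceil\sqrt n\rceil)\sim K/2$. The second claim follows from Lemmas 6.2 and 6.3 with $t=\lceil\sqrt n\rceil$ and $\xi=n^{-1/24}$. ∎

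## 7 Upper Bounds

### 7.1 Fixed Decay Parameter

Most of the last $\log_2\log n$ greedy colours are unnecessary.

**Proposition 7.1.** *If $r$ is fixed, then w.h.p. $\chi(G)\le K+O(\log\log W)$.*

*Proof.* Let $t'=\lceil n\exp(-\log^3W)\rceil$. Applying Proposition 6.5 to $G_{t'}$ and to $G$ shows that w.h.p.
$$\kappa(t')\le\operatorname{Li}(\tau\log t')+O(\log W)=\operatorname{Li}(W)-\Omega(\log^2W)<K.$$
Hence $S_K\subseteq(t',n]$.

Apply Lemma 6.3 with $t=\lceil\sqrt n\rceil$ and $\xi=\exp(-\log^4W)$. It gives an index $k$ with $K\le k\le K+O(\log\log W)$ and $x_k\le\xi$. Every vertex has weight at least $1/n$, so $|S_k|\le n\xi$.

The graph on $(t',n]$ is dominated by $G_{N,d/N}$, where $N=n-t'$ and $d=\tau N/t'\le\tau\exp(\log^3W)$. Here $d^2/N\to0$ and $n\xi\le N/d^3$. By Lemma 4.2, w.h.p. four new colours suffice for $S_k$. ∎

### 7.2 Proof of Theorem 2.3

In view of (2) and Proposition 6.4, it remains to bound $\chi(G)$ from above. If $\tau\le\log n$, then $\tau^2\le W$ and the greedy colouring suffices. So assume that $\tau>\log n$, in which case $\log(W+\tau^2)\sim2\log\tau$.

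Fix $\delta\in(0,1)$. Cover $U$ by at most $1+\log n/\log(1+\delta)$ consecutive intervals $(t,t+N]$, where $N=\lceil\delta t\rceil$ and $t\ge t_0$. On each interval, $G$ is dominated by $G_{N,d/N}$ with $d=\tau N/t\sim\delta\tau$. Since $N\ge\delta W^{100}$, Lemma 4.3 applies with failure probability $O(W^{-98})$. W.h.p. its bound holds for all the intervals.

Use a separate palette on each interval, and $O(\tau\log W)$ further colours on $[t_0]$. This gives
$$\chi(G)\le\Big(\frac{\delta(1+\delta)}{\log(1+\delta)}+o(1)\Big)\frac W{2\log\tau}.$$
Letting $\delta\to0$ completes the proof. ∎

## 8 Lower Bound

Throughout this section $r$ is fixed. Define
$$T=\lfloor\tau\log(n/t_0)\rfloor=W-O(\log W),\qquad n_s=\lfloor t_0e^{\gamma s}\rfloor\quad(0\le s\le T).$$
The blocks $V_s=(n_{s-1},n_s]$ have weight $1+O(1/t_0)$, and
$$s-1\le w((t_0,n_s])\le s.\tag{3}$$

A *family* means a collection of pairwise disjoint independent sets $J_1,\dots,J_m$ with $m\le W$. It may depend on the whole graph. For a family, write
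$$h_k(s)=w(J_k\cap(t_0,n_s]),\qquad R(s)=s-\sum_{k=1}^mh_k(s),$$
and set $h_k(s)=0$ for $s<0$. By (3), $R(s)$ is nonnegative and is within 1 of the weight left uncovered in the first $s$ blocks.

### 8.1 Every Colouring Has a Short Look-Ahead

**Lemma 8.1.** *W.h.p., for every family with $m\ge1$ and all integers $0\le s<T$ and $\Delta\ge0$,*
$$R(s+1)-R(s)\ge\prod_{k=1}^m\big(1-e^{-h_k(s-\Delta)}\big)-\tau\sqrt{\log(m+1)}\;e^{-\gamma\Delta/2}-W^{-10}.$$

*Proof.* The left side is the uncovered weight in $V_{s+1}$, up to an error $O(1/t_0)$. If $\Delta\ge s$, the product vanishes and the inequality follows.

Otherwise, fix disjoint subsets $L_1,\dots,L_m$ of $(t_0,n_{s-\Delta}]$. Call a vertex $v\in V_{s+1}$ *blocked* if it has a neighbour in every $L_k$. These events are independent for different $v$. By Lemma 3.3, the expected blocked weight is
$$\prod_k\big(1-e^{-w(L_k)}\big)+O(W^{-98}).$$

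We have $\sum_{v>n_s}w_v^2\le\tau^2/n_s$. By Hoeffding's inequality, the blocked weight falls at least $\eta$ below its mean with probability at most $\exp(-2\gamma^2\eta^2n_s)$. Choose $\eta>0$ so that
$$2\gamma^2\eta^2n_s=n_{s-\Delta}\log(m+1)+W.$$
There are at most $(m+1)^{n_{s-\Delta}}$ choices of the sets, and at most $W^3$ choices of $(m,s,\Delta)$. So with probability at least $1-W^3e^{-W}$, no such deviation occurs. Since $n_{s-\Delta}/n_s\le2e^{-\gamma\Delta}$,
$$\eta\le\tau\sqrt{\log(m+1)}\,e^{-\gamma\Delta/2}+\tau\sqrt{W/t_0}.$$

Finally, take $L_k=J_k\cap(t_0,n_{s-\Delta}]$. A blocked vertex belongs to none of the independent sets $J_k$, so it is uncovered. ∎

From now on we assume the conclusions of Proposition 5.1 and Lemma 8.1. The argument up to the end of Section 8.2 is deterministic. To remove the delay $\Delta$, we first show that no single set can gain weight quickly.

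**Lemma 8.2.** *There is a constant $C_1$ such that $e^{h_k(s+1)}\le e^{h_k(s)}+C_1$ for every member $J_k$ of a family and every $s<T$.*

*Proof.* We may assume $s\ge0$. Write $h=h_k$. Its increments are at most 2, and $h\le3\log W$. Lemma 8.1 with $m=1$ gives
$$h(s+1)-h(s)\le e^{-h(s-\Delta)}+\tau e^{-\gamma\Delta/2}+e^{-h(s)}.\tag{4}$$
First take $\Delta=\lfloor h(s)/4\rfloor$. Then $h(s-\Delta)\ge h(s)/2$, and so for some constant $C$,
$$h(s+1)-h(s)\le Ce^{-\gamma h(s)/8}\qquad(0\le s<T).\tag{5}$$

Now fix $s$, and put $H=h(s)$ and $\Delta=\lceil2\tau H\rceil$. For bounded $H$ the lemma is immediate. We may therefore assume that $H>3$ and $Ce^{-\gamma(H-3)/8}\le1/\Delta$.

We show by induction that $h(s-i)\ge H-i/\Delta$ for $0\le i\le\Delta$. If this holds for some $i<\Delta$, then $s-i\ge1$ and $h(s-i-1)\ge H-3$. By (5), the increment from $s-i-1$ to $s-i$ is at most $1/\Delta$, as required.

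Thus $h(s-\Delta)\ge H-1$, and (4) gives $h(s+1)-h(s)\le(e+\tau+1)e^{-H}$. As $h(s+1)\le H+2$, we obtain $e^{h(s+1)}-e^{h(s)}\le e^2(e+\tau+1)$. ∎

Put $\sigma=\log W$.

**Lemma 8.3.** *There is a constant $D\ge1$ for which the function*
$$Q(y)=1-\frac1y-\frac{D\log y}{y^2}$$
*has the following property. Take a family with $m\ge1$ and a time $0\le s<T$. Put $y_k=e^{h_k(s+1)}$, and suppose that $y_*=\min_ky_k\ge\sigma$. Then*
$$R(s+1)-R(s)\ge\prod_{k=1}^mQ(y_k)-y_*^{-3}.$$

*Proof.* Apply Lemma 8.1 with $\Delta=\lceil10\tau\log y_*\rceil$. Since $\sigma\le y_*\le W^3$, its two error terms sum to at most $y_*^{-4}+y_*^{-10/3}\le y_*^{-3}$. By Lemma 8.2, there is a constant $C_2\ge1$ such that
$$e^{h_k(s-\Delta)}\ge y_k-C_1(\Delta+1)\ge y_k-C_2\log y_k\ge y_k/2.$$
Hence $1-e^{-h_k(s-\Delta)}\ge Q(y_k)>0$ with $D=2C_2$. ∎

### 8.2 Comparison with the Greedy Recurrence

We compare an arbitrary family with a slightly accelerated version of $\phi$. Let
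$$b(x)=\log(x+D\log^2x)\qquad(x\ge\sigma),$$
and extend $b$ to $x<\sigma$ by its tangent line at $\sigma$. Put $\psi(x)=x-b(x)$.

The function $b$ is concave, with $0<b'<1$. So $\psi$ and its iterates $\psi^m$ are convex and increasing, and they map $(-\infty,\sigma]$ into itself. For $x\ge\sigma$, the number $y=e^{b(x)}$ lies in $[x,2x]$, and
$$Q(y)-\psi'(x)=\frac Dy\Big(\frac{2\log x}x-\frac{\log y}y\Big)\ge\frac{D\log x}{xy}\ge\frac1{x^2}.\tag{6}$$

**Proposition 8.4.** *Every family of $m$ sets satisfies $\sigma+R(s)\ge\psi^m(\sigma+s)$ for $0\le s\le T$.*

*Proof.* The claim holds when $s=0$ or $m=0$. Suppose that it fails at time $s+1$. Choose a counterexample with $s$ minimal and, subject to this, with $m$ minimal. Put
$$z_k=\psi^k(\sigma+s+1),\qquad b_k=b(z_{k-1}),\qquad a_k=h_k(s+1),$$
and order the sets so that $a_1\ge\dots\ge a_m$. We have $z_m>\sigma+R(s+1)\ge\sigma$, so all of $z_0,\dots,z_m$ exceed $\sigma$.

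*Majorisation.* Failure of the claim means that $\sum_{k\le m}a_k>\sum_{k\le m}b_k$. Minimality of $m$ gives $\sum_{k\le l}a_k\le\sum_{k\le l}b_k$ for all $l<m$. Subtracting,
$$\sum_{k=l}^m(a_k-b_k)>0\qquad(1\le l\le m).\tag{7}$$
In particular $e^{a_m}>e^{b_m}\ge z_{m-1}>\sigma$.

The function $g(h)=\log Q(e^h)$ is increasing and concave for $h\ge\log\sigma$, because $e^{-h}+Dhe^{-2h}$ is decreasing and convex there. Thus $0\le g'(a_1)\le\dots\le g'(a_m)$. Concavity, followed by summation by parts and (7), gives
$$\sum_k\big(g(a_k)-g(b_k)\big)\ge\sum_kg'(a_k)(a_k-b_k)\ge0.$$
That is, $\prod_kQ(e^{a_k})\ge\prod_kQ(e^{b_k})$.

*The last block.* Let $P=\prod_{k=0}^{m-2}\psi'(z_k)$, with $P=1$ if $m=1$. Lemma 8.3 and (6) now give
$$R(s+1)-R(s)\ge P\big(\psi'(z_{m-1})+z_{m-1}^{-2}\big)-z_{m-1}^{-3}.\tag{8}$$
Concavity of $b$ implies
$$b(z_{k+1})\le b(z_k)-b'(z_k)b(z_k)=b(z_k)\psi'(z_k).$$
Since $b(z_0)\le2\sigma$ and $b(z_{m-1})\ge2$, it follows that
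$$P\ge\frac{b(z_{m-1})}{b(z_0)}\ge\frac1\sigma\ge\frac1{z_{m-1}}.$$
Substituting this in (8) and using the convexity of $\psi^m$,
$$R(s+1)-R(s)\ge P\psi'(z_{m-1})=(\psi^m)'(z_0)\ge\psi^m(z_0)-\psi^m(z_0-1).$$
Minimality of $s$ gives $\sigma+R(s)\ge\psi^m(z_0-1)$. Adding these two inequalities proves the claim at time $s+1$, a contradiction. ∎

### 8.3 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* The upper bound follows from Propositions 6.5 and 7.1.

For the lower bound we may assume that $m=\chi(G)\le W$. The classes of an optimal colouring then form a family, and $R(T)\le1$ by (3). Put $z_k=\psi^k(\sigma+T)$. Proposition 8.4 gives $z_m\le\sigma+1$.

Let $m'\le m$ be the first index with $z_{m'}\le\sigma+1$. Then $z_{m'}\ge\psi(\sigma+1)\ge2$. Moreover $\log x\le b(x)\le\log x+D\log^2x/x$ for $x\ge\sigma$. Lemma 4.1 with $\beta=2$ therefore yields
$$\chi(G)\ge m'\ge\operatorname{Li}(\sigma+T)-\operatorname{Li}(\sigma+1)-O(\log W)=\operatorname{Li}(W)-O(\log\log n).\qquad∎$$

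*Proof of Theorem 2.2.* The formula for $\chi_{\rm gr}(G)$ follows from Proposition 6.5. Together with Theorem 2.1, it gives $\chi_{\rm gr}(G)-\chi(G)=O(\log\log n)$. In the other direction, Propositions 6.5 and 7.1 give
$$\chi_{\rm gr}(G)-\chi(G)\ge\log_2\log n-O(\log\log\log n).\qquad∎$$

## 9 Proofs of the Technical Lemmas

*Proof of Lemma 4.1.* Since $\log z_{i+1}=\log z_i-O(\log z_i/z_i)$ and $z_{i+1}\ge2$,
$$1\le\operatorname{Li}(z_i)-\operatorname{Li}(z_{i+1})\le\frac{z_i-z_{i+1}}{\log z_{i+1}}=1+O\Big(\frac{\log^{\beta-1}z_i}{z_i}\Big).$$
The function $z^{-1}\log^{\beta-2}z$ is decreasing and $z_i-z_{i+1}\ge\log z_i$. Hence
$$\frac{\log^{\beta-1}z_i}{z_i}\le\int_{z_{i+1}}^{z_i}\frac{\log^{\beta-2}z}{z}\,dz.$$
Now sum over $i$. ∎

*Proof of Lemma 4.2.* The expected number of $m$-sets that span at least $2m$ edges is at most
$$\Big(\frac{eN}m\Big)^m\Big(\frac{emd}{4N}\Big)^{2m}\le\Big(\frac{2d^2m}N\Big)^m.$$
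The sum over $m\le N/d^3$ is at most $(2d^2/N)\sum_{m\ge1}m(2/d)^{m-1}=O(d^2/N)$. If no such set exists, every subgraph on at most $N/d^3$ vertices has a vertex of degree at most 3. All these subgraphs are then 4-colourable. ∎

*Proof of Lemma 4.3.* Łuczak [8] proved that if $d\to\infty$ and $d=o(N)$, then w.h.p. $\chi(G_{N,d/N})=(1+o(1))d/(2\log d)$. Let $q=\lfloor(1+\delta/2)d/(2\log d)\rfloor$. It follows that for all large $d$ and all $N\ge d^9$, the graph is $q$-colourable with probability at least $1/2$.

Let $Y$ be the least number of vertices whose deletion leaves a $q$-colourable graph. Changing the edges at one vertex changes $Y$ by at most 1. Azuma's inequality therefore gives
$$\mathbb P\{|Y-\mathbb EY|\ge u\}\le2e^{-u^2/(2N)}.$$
Since $\mathbb P\{Y=0\}\ge1/2$, we have $\mathbb EY\le2\sqrt N$. Thus $Y\le N^{2/3}\le N/d^3$, except with probability $e^{-\Omega(N^{1/3})}$. By Lemma 4.2, with probability $1-O(d^2/N)$ the graph can be coloured with $q+4\le(1+\delta)d/(2\log d)$ colours. ∎
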